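# The Exact Value of Forecasts in Persistent Monitoring of Poisson Events on a Cyclic Route

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Karaman and Rus computed the best balanced cyclic timetable for a robot that observes instantaneous Poisson events at $n$ stations. We ask how much better a robot can do if it knows the event times in advance. For a robot confined to a one-way closed route with lap time $L$, and for arbitrary arrival rates $\lambda_i$, we find the maximum rate of observed events and the maximum rate of successful visits exactly. Each is the logarithmic derivative of an explicit series. When the arrival rates are equal or sufficiently close, the second formula gives the exact optimal delay between successful visits to a station. For a common rate $\lambda$, this delay is within $1/\lambda$ of $(L+\sqrt{L^2+4LH})/2$, where $H=\sum_i1/\lambda_i$. Every policy without forecasts has delay at least $H$. For arbitrary rates, a balanced policy that consults a forecast only at its current station has delay $O(L+\sqrt{LH}+1/\lambda_{\min})$. For every list of rates and every $L$, we place the stations so that no policy, whatever its route or information, beats this bound by more than an absolute constant factor.

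## I. Introduction

A photographer walks a one-way boardwalk around a geyser basin. Eruptions are brief and irregular, and he wants frequent pictures of every geyser. If he knows only how often each one erupts, he spends most of the day waiting. Now suppose that a ranger hands him a list of all future eruption times. He can walk past geysers that will stay quiet, but he still cannot see everything, because waiting for one eruption makes him late for others. How much is the list worth?

Without the list, this is the persistent monitoring problem of Yu, Karaman and Rus [1]. Their robot follows a closed route and stays at each station for a prescribed time. Its delay between observations is governed by the travel time per lap, $L$, and the sum of the mean inter-arrival times, $H$. A robot with the list can imitate any timetable, feedback rule or predictor. Its performance is therefore the limit of every improvement to [1] that comes from better information. We show that forecasts can replace the term $H$ by roughly $\sqrt{LH}$, unless a single slow station dominates, and that in general they can do no more.

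**Related Work:** The model of [1] has been extended to unknown rates [2], and recent work treats robust patrols with travel and dwell times [3]. The closest work on forecasts is by Smith, Bopardikar and Bullo [4] (see also [5]). For targets arriving uniformly on a segment, they identify the optimal non-causal policy as a longest path in a reachability graph. They bound its value from below with a greedy policy, which already shows a square-root law. We use the same longest-path view, but evaluate the optimum exactly for discrete stations with unequal rates, and we address balance. Future information has also been studied in queueing [6].

Our method for the exact formulas comes from the study of longest increasing subsequences through stationary particle systems [7], [8]. Gerin [9] treats Poisson points of a common rate on parallel lines, using Poisson sources and Bernoulli or geometric sinks. Our stationary law is the unequal-rate version of that product law, conditioned to close up around a circle. His limit shape agrees with our formula for many identical stations. Computing a growth rate from a stationary gas of steps on a ring is classical for homogeneous polynuclear growth [10]–[12], and periodic lattice models are studied in [13], [14]. We know of no earlier statement of our finite-$n$ formulas. All proofs below are self-contained.

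**Contributions:** First, on a fixed one-way route and for arbitrary rates, we determine the optimal rates of observed events and of successful visits (Theorem 2). Second, for equal or sufficiently close rates, we determine the optimal delay on that route (Theorem 5). Third, for arbitrary rates, we give a simple balanced policy (Theorem 6) and a lower bound in terms of the warning time (Theorem 7). Fourth, we show that the guarantee of this policy is optimal up to a constant for a worst-case placement of the stations, even if the robot may leave the route (Theorem 8).

Section II states the problems. Section III derives the exact optima. Section IV treats limited warning, and Section V treats arbitrary routes. Section VI evaluates the bounds on examples, and Section VII concludes.

**Table I. Frequently used symbols.**

| Symbol | Meaning |
|---|---|
| $\lambda_i$, $m_i$ | Arrival rate at station $i$, and $m_i=1/\lambda_i$ |
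| $H$, $m_{\max}$ | $\sum_i m_i$ (written $1/\sigma$ in [1]) and $\max_i m_i$ |
| $L$ | Travel time per lap (written $T_{\rm tr}$ in [1]) |
| $\nu_i$, $r_i$ | Rates of observed events and of successful visits at $i$ |
| $D$, $D^*$ | Delay of a policy, and its infimum over route policies |
| $\Phi(L,H)$ | $(L+\sqrt{L^2+4LH})/2$, the positive root of $\Phi(\Phi-L)=LH$ |

## II. Problem Statement

There are $n\ge2$ stations. Events occur at station $i$ according to a Poisson process of rate $\lambda_i>0$, independently across stations. The event $(i,s)$ is *observed* if the robot is at station $i$ at time $s$.

A *policy* is a measurable rule that chooses a trajectory of speed at most one, including its starting point. It may use all event times, past and future, and independent randomness. We consider two kinds.

- In a *route policy*, the stations are distinct points $x_1,\dots,x_n$ on a circle of circumference $L$. The robot moves only forward, and may slow down, stop, or pass a station without stopping. The cyclic policies of [1] are of this kind.
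- In a *free policy*, the stations are distinct points of the plane and the robot may move in any direction.

A *visit* begins when the robot reaches a station and ends when it reaches a different one. It is *successful* once an event is observed during it. Let $N_i(t)$ and $C_i(t)$ count the observed events and the successful visits at station $i$ up to time $t$. Define
$$
\nu_i=\liminf_{t\to\infty}\frac{\mathbb E N_i(t)}t,\qquad r_i=\liminf_{t\to\infty}\frac{\mathbb E C_i(t)}t,\qquad D=\max_i\frac1{r_i}.
$$
The *delay* $D$ is the mean time between successful visits at the worst station. Since $r_i\le\lambda_i$, we always have $D\ge m_{\max}$. A policy is *balanced* if $\nu_1=\dots=\nu_n$, which is the long-run form of the first objective of [1].

**Problem 1.** Maximize $\sum_i\nu_i$, and separately $\sum_i r_i$, over route policies.

**Problem 2.** Minimize $D$, over route policies or over free policies.

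**Remark.** The delay $J_2$ of [1] runs from the *last* observation of one successful visit to the first observation of the next. Let $B_i(t)$ be the time in $[0,t]$ that lies between the first and last observations of a single visit to $i$. Then $J_2$ extends to general policies as
$$
J_2=\max_i\,\limsup_{t\to\infty}\frac{t-\mathbb EB_i(t)}{\mathbb EC_i(t)}\le D .
$$
We state our results for $D$. Our upper bounds hold for $J_2$ as well, and the following lemma gives lower bounds for both.

**Lemma 1.** *If $a_i\ge0$ and $\sum_i a_i\,\mathbb EC_i(t)\le t+O(1)$, then $D\ge\sum_ia_i$ and $J_2\ge\sum_ia_i-\max_ia_i$.*

*Proof.* The hypothesis gives $\sum_i a_ir_i\le1$, which proves the first claim. If $J>J_2$, then $t-\mathbb EB_i(t)\le J\,\mathbb EC_i(t)$ for all $i$ and all large $t$. Multiply by $a_i$, sum over $i$, and use $\sum_iB_i(t)\le t$. ∎

## III. Exact Optima on a Cyclic Route

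### A. Optimal Observation Rates

Let $S$ be a nonempty set of stations and let $c\in\{1,\infty\}$. For an integer vector $b=(b_i)_{i\in S}$, write $|b|=\sum_i b_i$ and $\lambda^b=\prod_i\lambda_i^{b_i}$. Define
$$
Z_c(z)=\sum_{b:\ 0\le b_i\le c}\lambda^b\,\frac{z^{|b|}}{|b|!},\qquad R_c(S)=\frac{Z_c'(L)}{Z_c(L)}. \tag{1}
$$
The coefficient of $z^k/k!$ is the $k$th elementary symmetric polynomial of the rates when $c=1$, and the $k$th complete homogeneous one when $c=\infty$. It is at most $\Lambda^k$, where $\Lambda=\sum_{i\in S}\lambda_i$, so $Z_c$ is entire. We write $R_c$ when $S$ contains all stations.

**Theorem 2 (Exact Observation Rates).** *For arbitrary rates and positions, the maxima over route policies are*
$$
\max\sum_{i\in S}r_i=R_1(S),\qquad \max\sum_{i\in S}\nu_i=R_\infty(S).
$$
*For every finite $t$, the maximum of $\sum_{i\in S}\mathbb EC_i(t)$ (for $c=1$) or of $\sum_{i\in S}\mathbb EN_i(t)$ (for $c=\infty$) lies between $R_c(S)\,t$ and $R_c(S)(t+L)$.*

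For a single station, the formulas give $1/(L+m_i)$ and $\lambda_i$. The proof encodes the optimal trajectory in a particle system (Lemma 3), and then finds a stationary law for that system (Lemma 4). Throughout, we fix $S$ and $c$ and ignore events outside $S$.

Let $d(x,y)\in[0,L)$ be the forward distance on the circle. For events with $s<t$, write $(i,s)\to(j,t)$ if one of the following holds:

- $i\ne j$ and $t-s\ge d(x_i,x_j)$;
- $i=j$, $c=1$ and $t-s\ge L$;
- $i=j$ and $c=\infty$.

A *chain* is a sequence of events $e_1\to e_2\to\cdots$. For $c=\infty$, the observed events of any trajectory form a chain. For $c=1$, the first observed events of its successful visits do. Conversely, the robot can follow any chain, and for $c=1$ it can observe each event of the chain in a separate visit. The optimal count up to time $t$ is therefore $M(t)$, the largest number of events in a chain within $(0,t]$.

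A *profile* is an integer-valued, upper semicontinuous step function $V$ on the circle with the following jumps, read in the direction of travel. At $x_i$ it rises by $b_i$, where $0\le b_i\le c$. It falls by one at each point of a finite set $Y$, whose elements we call *particles*. The jumps sum to zero, so $|Y|=|b|$. The *state* $(b,Y)$ determines $V$ up to an additive constant. Profiles evolve by two rules.

1. Between events, $V_{t+u}(x)=\max_{0\le v\le u}V_t(x-v)$.
2. At an event at station $i$, the single value $V(x_i)$ is replaced by $\min\{V(x_i)+1,\ V(x_i-)+c\}$.

Under rule 1, each superlevel set is a union of arcs whose front ends advance at unit speed. The state therefore evolves as follows.

- Particles move forward at unit speed.
- A particle that reaches $x_i$ passes through if $b_i=0$. Otherwise it disappears and $b_i$ decreases by one.
- An event at $i$ with $b_i<c$ increases $b_i$ by one and creates a particle at $x_i$. If $b_i=c$, the event has no effect.

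We disregard the isolated instants at which a particle is at a station. Almost surely, no event finds a particle there.

**Lemma 3.** *The evolution preserves the pointwise order of profiles and commutes with adding constants. If $V_0\equiv0$, then $\max_xV_t(x)=M(t)$.*

*Proof.* Both rules have the first two properties. For the last, we show by induction over events that $V_t(x)$ is the largest size of a chain whose last event $(j,s)$ satisfies $s+d(x_j,x)\le t$. The empty chain is allowed. Rule 1 preserves this description.

Consider the profile just before an event at $i$. If $c=\infty$, the longest chain to which the event can be appended has size $V(x_i)$. If $c=1$, it has size $V(x_i-)$, because $d(x_i,x)\to L$ as $x$ approaches $x_i$ from behind. In both cases, rule 2 sets $V(x_i)$ to this size plus one, and the new value is at least the old one. ∎

Define a law $\mu$ on states as follows. Choose $b$ with probability $\lambda^bL^{|b|}/(|b|!\,Z_c(L))$, and then place $|b|$ independent uniform particles on the circle. Let $dY$ denote Lebesgue measure on unordered sets, under which the $k$-point sets have total mass $L^k/k!$. Then $\mu$ has density $\lambda^b/Z_c(L)$. The number of particles $K=|b|$ has all moments, and
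$$
\mathbb E_\mu K=L\,R_c(S). \tag{2}
$$

**Lemma 4.** *The law $\mu$ is stationary.*

*Proof.* Take $\delta>0$ smaller than every spacing between stations. Put $A_i=(x_i-\delta,x_i)$ and $A=\bigcup_{i\in S}A_i$. Start from $\xi\sim\mu$, run the process for time $\delta$, and rotate all particles backward by $\delta$. Call the resulting state $\xi'$.

Let $\Omega$ be the event that the number of particles of $\xi$ in $A$, plus the number of events in $(0,\delta]$, is at most one. Since $\mathbb E_\mu K^2<\infty$, we have $\Pr(\Omega^c)=O(\delta^2)$.

On $\Omega$, either $\xi'=\xi$, or $(\xi,\xi')$ consists, in one order or the other, of two states
$$
(b,Y)\quad\text{and}\quad(b+\mathbf 1_i,\ Y\cup\{z\}),\qquad b_i<c,\quad Y\cap A=\emptyset,\quad z\in A_i .
$$
Here $\mathbf 1_i$ is the $i$th unit vector. The first state leads to the second when the only event is at station $i$, at time $d(z,x_i)$. This transition has mass
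$$
\frac{\lambda^b}{Z_c(L)}\,dY\cdot\lambda_ie^{-\Lambda\delta}\,dz .
$$
The second state leads to the first when there is no event, since the particle at $z$ then disappears at $x_i$. This transition has mass
$$
\frac{\lambda^{b}\lambda_i}{Z_c(L)}\,dY\,dz\cdot e^{-\Lambda\delta}.
$$
The two masses agree, so the law of $(\xi,\xi')$ restricted to $\Omega$ is symmetric. Hence the law of $\xi'$ is within $O(\delta^2)$ of $\mu$ in total variation.

Rotating the particles preserves $\mu$, so the transition kernel satisfies $\|\mu P_\delta-\mu\|_{TV}=O(\delta^2)$. Markov kernels do not increase total variation distance. Thus, for fixed $t$,
$$
\|\mu P_t-\mu\|_{TV}\le k\,\|\mu P_{t/k}-\mu\|_{TV}=O(1/k).
$$
Let $k\to\infty$. ∎

*Proof of Theorem 2.* Start from a state with law $\mu$, independent of the events. Normalize the profile so that $\max V_0=0$. Then $-K_0\le V_0\le0$, where $K_t$ is the number of particles at time $t$. Lemma 3 gives
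$$
M(t)-K_0\le\max V_t\le M(t). \tag{3}
$$
Let $\bar V_t$ be the average of $V_t$ over the circle. Each particle increases $\int V_t$ at unit rate. By Lemma 4 and (2),
$$
\mathbb E[\bar V_t-\bar V_0]=\frac1L\int_0^t\mathbb EK_s\,ds=R_c(S)\,t .
$$
The difference $\max V_t-\bar V_t$ is a function of the state and lies in $[0,K_t]$. Its expectation is therefore finite and independent of $t$, so $\mathbb E\max V_t=R_c(S)t$. Taking expectations in (3) yields
$$
R_c(S)\,t\le\mathbb EM(t)\le R_c(S)\,(t+L). \tag{4}
$$

It remains to attain the long-run rate with one policy. Cut the merged event stream into *clusters* wherever two consecutive events are at least $L$ apart. Up to time translation, the clusters are independent and identically distributed, and their sizes are geometric. Every event is related by $\to$ to every event of a later cluster.

The *cluster policy* follows a longest chain in each cluster, chosen uniformly at random. By the renewal–reward theorem, the chosen events have a limiting rate at each station. These rates sum to $\lim_t\mathbb EM(t)/t=R_c(S)$. ∎

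### B. Optimal Delay

A trajectory that maximizes the total count may neglect slow stations. When the rates are close, however, longest chains tie often enough that balance costs nothing.

**Theorem 5 (Optimal Delay on a Route).**

*(a) For arbitrary rates, $D^*\ge\max_{S\neq\emptyset}|S|/R_1(S)$.*

*(b) Given $n$, $L$ and $\lambda>0$, there is a neighborhood of $(\lambda,\dots,\lambda)$ such that, for all rate vectors in it and all station positions,*
$$
D^*=\frac n{R_1}=\frac{n\,Z_1(L)}{Z_1'(L)} .
$$
*A balanced policy attains this value.*

*(c) If all rates equal $\lambda$, then $\Phi(L,H)\le D^*\le\Phi(L,H)+1/\lambda$.*

*Proof.* Part (a) follows from (4) and Lemma 1, with $a_i=1/R_1(S)$ on $S$ and $a_i=0$ elsewhere.

For (b), we first reduce to equal spacing. Label the stations so that $0\le x_1<\dots<x_n<L$. Move station $i$ to $x_i'=(i-1)L/n$ and add $x_i'-x_i$ to its event times. For $i\ne j$,
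$$
d(x_i',x_j')-d(x_i,x_j)=(x_j'-x_j)-(x_i'-x_i),
$$
so the relation $\to$ is unchanged. After time $L$, the shifted streams are again independent Poisson processes. We may therefore select chains in the equally spaced system and follow them in the original one.

Use the cluster policy with $c=1$, moving at constant speed between consecutive chosen events. Almost surely the robot meets no other event, so $\nu_i=r_i$. The rates $r_i$ sum to $R_1$. They are continuous in $(\lambda_1,\dots,\lambda_n)$ for three reasons: clusters occur at rate $\Lambda e^{-\Lambda L}$, the density of a cluster is continuous in the arrival rates, and its size has locally uniform geometric tails. When the arrival rates are equal, rotational symmetry gives $r_i=R_1/n$.

For $i<n$, consider clusters of exactly two events: one at $i$, followed less than $L/n$ later by one at $i+1$. These clusters occur at a rate $\beta_i>0$ that is continuous in the arrival rates. Each has two longest chains, both of size one. Biasing the choice between them transfers any amount in $[-\beta_i/2,\beta_i/2]$ from $r_i$ to $r_{i+1}$. The transfers that equalize all rates are $\sum_{j\le i}(r_j-R_1/n)$. They tend to zero as the rate vector tends to $(\lambda,\dots,\lambda)$, so they are feasible in a neighborhood of it. Together with (a), this proves (b).

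For (c), let $p_k=\Pr_\mu(K=k)$, which is proportional to $\binom nk(\lambda L)^k/k!$, and let $\kappa=\mathbb E_\mu K$. Then
$$
(k+1)p_{k+1}=f(k)p_k,\qquad f(k)=\frac{\lambda L(n-k)}{k+1}.
$$
Summing with weights $1$, $k$ and $k+1$ gives, respectively,
$$
\mathbb Ef(K)=\kappa,\qquad \mathbb E[Kf(K)]=\mathbb EK^2-\kappa,\qquad \mathbb EK^2=\lambda L(n-\kappa).
$$
Since $f$ is decreasing, $\mathbb E[Kf(K)]\le\mathbb EK\cdot\mathbb Ef(K)=\kappa^2$. Hence
$$
\kappa^2\le\lambda L(n-\kappa)\le\kappa^2+\kappa .
$$
Put $D_0=n/R_1=nL/\kappa$ and use $H=n/\lambda$. The inequalities become
$$
LH\le D_0(D_0-L)\le LH+D_0/\lambda. \tag{5}
$$
The first gives $D_0\ge\Phi$. The second then gives $D_0\le L+LH/\Phi+1/\lambda=\Phi+1/\lambda$. By (b), $D^*=D_0$. ∎

**Remark.** In the setting of (b), Lemma 1 places the optimum of the original objective $J_2$ between $(n-1)/R_1$ and $n/R_1$.

## IV. Monitoring with Limited Warning

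The cluster policy may need to look far ahead at every station. The next policy needs to know only when the next event is due at the station it has just reached.

> **Algorithm 1: SkipOrWait**, with parameter $y>0$.
>
> 1. Set the speed so that the travel in one lap takes time $L'=\max\{L,\ y\,m_{\max}\}$.
> 2. On reaching station $i$, check whether its next event is due within time $y\,m_i$.
> 3. If so, wait for that event and then leave. Otherwise leave at once.

**Theorem 6 (Balanced Policy for Arbitrary Rates).** *If $m_{\max}\le H/3$, run Algorithm 1 with $y=\Delta/H$, where $\Delta=\max\{\Phi(L,2H),\,3m_{\max}\}$. Otherwise travel at full speed and wait for one event at every station. This policy is balanced, and*
$$
D\le\Phi(L,2H)+3m_{\max}\le\Big(3+\sqrt{2(1+\ln n)}\Big)D^* .
$$

*Proof.* Waiting for one event at every station is balanced and has delay $L+H$. When $m_{\max}>H/3$, this is at most $L+3m_{\max}$, which proves the first bound in that case.

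Now consider Algorithm 1, and reveal the event streams in the order of the visits. Suppose that a visit to $i$ begins at time $s$, and let $X$ be the time from $s$ to the next event there. The visit depends only on that station's stream in $(s,\,s+\min\{X,ym_i\}]$. The next visit to $i$ cannot begin before this interval ends: either the robot stays until its end, or it is away for at least $L'\ge ym_i$. Each visit thus reads an unexamined part of its stream, starting at a time determined by what has already been revealed. The variables $X$ are therefore independent exponentials with the corresponding means $m_i$.

Each visit observes one event with probability $1-e^{-y}$, and none otherwise. The mean wait at station $i$ is $m_i(1-(1+y)e^{-y})$. By the renewal–reward theorem, the policy is balanced and
$$
D=\frac{L'+H\big(1-(1+y)e^{-y}\big)}{1-e^{-y}}. \tag{6}
$$
Rearranging shows that $D\le yH=\Delta$ exactly when $L'\le H(y-1+e^{-y})$.

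The function $y-2+(2+y)e^{-y}$ vanishes at zero and has derivative $1-(1+y)e^{-y}\ge0$. Its nonnegativity is equivalent to $y-1+e^{-y}\ge y^2/(2+y)$. It therefore suffices to check that
$$
\frac{\Delta^2}{2H+\Delta}\ge\max\Big\{L,\ \frac{\Delta\,m_{\max}}H\Big\}.
$$
The comparison with $L$ follows from $\Delta\ge\Phi(L,2H)$. The other follows from $2Hm_{\max}+\Delta m_{\max}\le\frac23H\Delta+\frac13H\Delta$. Hence $D\le\Delta$.

For the comparison with $D^*$, order the means as $m_{(1)}\ge\dots\ge m_{(n)}$, and let $S$ consist of the first $k$ stations in this order. Adding events to raise all their rates to $1/m_{(k)}$ cannot shorten the longest chain. The derivation of (5) holds for any number $k\ge1$ of stations, so Theorem 5(a) gives $D^*\ge\Phi(L,k\,m_{(k)})$.

Let $W=\max_kk\,m_{(k)}$. Then $H\le W(1+\ln n)$, so
$$
\Phi(L,2H)\le\sqrt{2(1+\ln n)}\;\Phi(L,W)\le\sqrt{2(1+\ln n)}\;D^* .
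$$
Finally, $m_{\max}\le D^*$. ∎

**Remark.** For equal rates, Theorem 5(c) improves the guarantee to $D\le\sqrt2\,D^*+3/\lambda$.

A policy has *warning time* $w$ if its trajectory up to each time $t$ depends only on the events up to time $t+w$ and on independent randomness. Timetables and feedback policies have $w=0$.

**Theorem 7 (Necessity of Warning).** *Suppose that at most $\rho$ stations can be reached within time $w$ from any one point. Then every route or free policy with warning time $w$ has $D\ge H/\rho$. In particular, $D\ge H$ when $w=0$.*

*Proof.* For $s>w$, let $I_i(s)$ indicate that station $i$ can be reached within time $w$ from the robot's position at time $s-w$. This position is continuous in $s$ and depends only on events up to time $s$ and on the independent randomness. Hence $I_i$ is predictable.

The event $(i,s)$ can be observed only if $I_i(s)=1$. The compensation formula for Poisson processes gives
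$$
m_i\,\mathbb EN_i(t)\le w+\mathbb E\int_w^tI_i(s)\,ds .
$$
Sum over $i$, use $\sum_iI_i\le\rho$ and $C_i\le N_i$, and apply Lemma 1. ∎

**Remark.** Consider $n\ge3$ equally spaced stations on a route, with a common rate $\lambda$. Here we may take $\rho=1+nw/L$. Fix $\alpha\ge1$ and suppose that $L\le H/(4\alpha^2)$. A delay of at most $\alpha\sqrt{LH}$ then requires $w\ge\sqrt{LH}/(2\alpha n)$. If also $1/\lambda\le\sqrt{LH}$, the policy of Theorem 6 uses $w=\Delta/n=O(\sqrt{LH}/n)$. In this regime, both its delay and its warning time have the best possible order.

## V. A Lower Bound for Arbitrary Routes

A robot that knows the future might gain more by reversing direction or taking shortcuts. For a worst-case placement of the stations, this gains only a constant factor.

**Theorem 8 (Tightness for Every List of Rates).** *For all $n\ge2$, all rates and all $L>0$, the stations can be placed on a line, with shortest closed tour of length $L$, so that every free policy has*
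$$
D\ge\frac{L+\sqrt{LH}+m_{\max}}{330}.
$$

Together with Theorem 6, this shows that the worst-case optimal delay, for any given rates and tour length, is $\Theta(L+\sqrt{LH}+m_{\max})$ with absolute constants.

Put $\ell=L/12$ and $G=\sqrt{\ell H}$. We first give the construction for the main case, in which $\ell<H$ and $m_{\max}<G$. Let $\varepsilon=\sqrt{\ell/H}<1$, so that $\varepsilon H=G$ and $\varepsilon G=\ell$.

For $q\ge0$, *class $q$* consists of the $n_q$ stations with $G4^{-q-1}<m_i\le G4^{-q}$. Set $u_q=\ell4^{-q}$ and $g_q=\ell2^{-q}$. Every station of class $q$ satisfies
$$
\varepsilon m_i\le u_q<4\varepsilon m_i,\qquad\text{and hence}\qquad\sum_qn_q\,\varepsilon u_q\le4\varepsilon^2H=4\ell. \tag{7}
$$
Place the nonempty classes on a line in increasing order of $q$. Within class $q$, use spacing $\varepsilon u_q$. Between class $q$ and the next nonempty class, leave a gap $g_q$. By (7), the total length is at most $4\ell+2\ell=L/2$. Dilate the placement to length exactly $L/2$, which decreases no distance.

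A *$q$-slot* is a time interval $[jg_q,(j+1)g_q)$ with $j\ge0$ an integer.

**Lemma 9.** *Let $Q$ be the largest number of class-$q$ events that one trajectory can observe in a given $q$-slot. Then $\mathbb E(Q-17\cdot2^q)^+\le2$.*

The proof is a first-moment calculation, given in the Appendix.

*Proof of Theorem 8.* Recall that $D\ge m_{\max}$. If $\ell\ge H$, space the stations equally on a segment of length $L/2$. The first observations of consecutive successful visits are then at least $L/(2n)$ apart. Lemma 1 gives $D\ge L/2$, which suffices because $\sqrt{LH}\le L$.

If $\ell<H$, then $L+\sqrt{LH}\le(12+\sqrt{12})G$, so it suffices to prove $D\ge G/21$. This holds for any placement when $m_{\max}\ge G$. Otherwise, use the construction above.

Let $t$ be a multiple of $\ell$. Call a $q$-slot *used* if the robot observes a class-$q$ event in it, and let $U_q$ count the used $q$-slots in $[0,t)$.

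Used slots of different classes are disjoint. Indeed, if a $q$-slot meets a $q'$-slot with $q'>q$, it contains that slot. If both were used, the two observations would be less than $g_q$ apart in time, while their stations are at least $g_q$ apart. Therefore $\sum_qg_qU_q\le t$.

There are $t/g_q$ slots of class $q$ in $[0,t)$. By (7), Lemma 9 and the identity $2^qu_q=g_q$,
$$
\sum_i\varepsilon m_i\,\mathbb EN_i(t)\le\sum_qu_q\Big(17\cdot2^q\,\mathbb EU_q+\frac{2t}{g_q}\Big)\le17t+2t\sum_{q\ge0}2^{-q}=21t .
$$
Since $C_i\le N_i$, Lemma 1 gives $D\ge\varepsilon H/21=G/21$. ∎

## VI. Numerical Examples

Table II evaluates the formulas above on two instances. The first is the six-station example of [1], with rates $(0.5,1.3,2.5,1.2,1.6,0.9)$ per hour and $L=1.2$ hours. For it,
$$
Z_1(z)=1+8z+25.5\frac{z^2}{2!}+41.5\frac{z^3}{3!}+36.3089\frac{z^4}{4!}+16.1142\frac{z^5}{5!}+2.808\frac{z^6}{6!},
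$$
so $R_1\approx1.811$. The second has $100$ stations of rate $1$, with $L=1$.

**Table II. Delay $D$ in hours, computed from the formulas and rounded.**

| | Six stations | 100 stations |
|---|---|---|
| Waiting for one event at each station | 6.94 | 101 |
| Lower bound without forecasts (Theorem 7) | 5.74 | 100 |
| Algorithm 1 | 4.21 (with $y=0.6$) | at most 14.7 |
| Lower bound for all route policies (Theorem 5) | 3.31 | 10.5 |

On the first instance, the optimal timetable of [1] has period $4.59$ and delay $D\approx10.29$. Local warnings improve on it by a factor of about $2.4$, and no route policy improves on it by a factor of $3.2$. On the second instance, Theorem 5(c) gives $10.5<D^*<11.6$.

## VII. Conclusion

For a robot on a cyclic route that knows all event times, the optimal rates of observed events and of successful visits are given exactly by (1). The same formula gives the optimal balanced delay when the arrival rates are equal or sufficiently close. For arbitrary rates and routes, the worst-case optimal delay has order $L+\sqrt{LH}+m_{\max}$.

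Two questions remain open. First, for widely differing rates, we determine $D^*$ on an individual route only within a factor $O(\sqrt{\log n})$, and we have not estimated the size of the neighborhood in Theorem 5(b). Second, Theorem 8 concerns a worst-case placement. We do not know the optimal delay of free policies for a given planar placement.

## Appendix: Technical Proof

*Proof of Lemma 9.* Number the stations of class $q$ consecutively along the line, and take the slot to be $[0,g_q)$. If $Q\ge k$, there are events $(i_1,t_1),\dots,(i_k,t_k)$ with
$$
0\le t_1<\dots<t_k<g_q,\qquad t_{j+1}-t_j\ge\varepsilon u_q\,|i_{j+1}-i_j| .
$$
The expected number of such sequences is the sum, over $i_1,\dots,i_k$, of $\prod_j\lambda_{i_j}$ times the volume of the admissible times.

Put $\theta=16/u_q$. Bound the indicator of $t_k<g_q$ by $e^{\theta(g_q-t_k)}$, and integrate over $t_1$ and the successive time differences. This gives
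$$
\Pr(Q\ge k)\le e^{\theta g_q}\Big(\sum_i\frac{\lambda_i}\theta\Big)\Big(\max_i\sum_j\frac{\lambda_j}\theta\,e^{-16\varepsilon|i-j|}\Big)^{k-1},
$$
where $i$ and $j$ range over class $q$.

We have $\theta g_q=16\cdot2^q$. By (7), $\lambda_i/\theta<\varepsilon/4$ and $n_q\varepsilon\le4^{q+1}$. The first sum is therefore at most $4^q\le e^{2^q}$. The second is at most
$$
\frac\varepsilon4\Big(1+\frac2{e^{16\varepsilon}-1}\Big)\le\frac\varepsilon4+\frac1{32}<\frac1e .
$$
Hence $\Pr(Q\ge k)\le\exp(17\cdot2^q-k+1)$. Summing over $k>17\cdot2^q$ yields
$$
\mathbb E(Q-17\cdot2^q)^+\le\sum_{j\ge0}e^{-j}<2 .
$$
∎
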